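\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cube}{\mathfrak{c}}
\newcommand{\mul}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Superalgebraic Approximation Rates for Deep Q-Networks\\ via Compression of Degenerate Diffusions}
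\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal Q-function of a controlled diffusion can have kinks even when all problem data are polynomial, so smooth data do not lead to fast approximation rates through classical regularity. We prove that deep networks attain such rates nevertheless. Consider a finite-horizon problem on a compact state space, with continuous actions held for a fixed time $\delta$ and real-analytic coefficients. For every $\gamma>0$, ReLU networks of depth $O(1/\gamma)$ with $O(\eps^{-\gamma})$ weights approximate the optimal Q-function uniformly within $\eps$. This holds in every dimension, for every horizon and for arbitrarily degenerate noise. The main step is a compression theorem for the transition law of a degenerate diffusion, which lets us carry piecewise rational approximations through the Bellman iteration. Two lower bounds delimit the result. Expansions in tensor-product bases can require $\eps^{-n/3}$ terms in state dimension $n$, already for polynomial data. Under an exponential hardness hypothesis for satisfiability, weakening analyticity to $C^\infty$ brings back the curse of dimensionality, $\eps^{-cn}$, for networks of any depth.
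\end{abstract}

\section{Introduction}

Deep Q-Networks (DQNs, see \cite{mnih}) store the optimal action-value function $Q^*$ in a neural network. Any explanation of their success must say why a small network is enough. Qi \cite{qi25} studied this question for controlled diffusions whose actions are held for a time $\delta$, and proved a universal approximation theorem by following the Bellman iteration layer by layer. The property propagated there is Lipschitz continuity, and the theorem has no rate. Section 5 of that paper asks whether smoother coefficients give faster rates and weaken the curse of dimensionality. It proposes to look for Sobolev, Besov or low-rank structure in $Q^*$.

The obstacle is the maximum over actions. Each Bellman update can create kinks, and degenerate noise need not remove them. Degeneracy is common: it occurs whenever some combination of the state variables evolves without noise. General bounds for Lipschitz functions of $D$ variables give networks of size $\eps^{-D/2}$ \cite{yar18}, and max-plus expansions of semiconvex value functions have a similar exponent \cite{gmq}. Faster rates have been derived by assuming that Bellman updates are smooth \cite{fan}, or from uniform ellipticity \cite{qi26}. Exponential rates are known for functions with prescribed point and edge singularities \cite{mops}, but the singularities of $Q^*$ are not prescribed. Jentzen, Kleinberg and Kruse \cite{jkk} obtain $L^2$ bounds that are polynomial in the dimension and in $1/\eps$ for finite action sets. On the negative side, Q-functions can be much more complex than the model when the horizon grows \cite{dong,feng}.

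We answer the question of \cite{qi25} at the level of the exponent of $1/\eps$, for the exact diffusion and with no nondegeneracy assumption. Our contributions are:
\begin{enumerate}
\item For analytic coefficients the exponent is zero in every dimension. Depth $O(1/\gamma)$ and size $O(\eps^{-\gamma})$ suffice for every $\gamma>0$ (Theorem \ref{thm:main}). This order of depth is optimal, and the depth does not depend on the number of Bellman iterations.
\item The transition law of an analytic diffusion, however degenerate, is within $O(M^{-p})$ in total variation, for every $p$, of a sum of $M$ smooth images of smooth densities in a fixed dimension (Theorem \ref{thm:comp}). This is the main ingredient of the first result.
\item Sparse grids, wavelets, spectral expansions and tensor trains cannot attain these rates (Proposition \ref{prop:rank}).
\item Infinite differentiability is not enough. Under a complexity hypothesis, a single $C^\infty$ problem with $n$ state variables and four decisions forces networks of size $\eps^{-cn}$ (Theorem \ref{thm:hard}).
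\end{enumerate}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:iter} identifies a property that the Bellman iteration preserves, and Section \ref{sec:main} converts it into network bounds. Section \ref{sec:curse} gives the lower bounds, and Section \ref{sec:concl} concludes. The longer proofs are in Appendices \ref{app:closure}--\ref{app:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Continuous-Time Markov Decision Process}

We use the model of \cite{qi25}. While an action $a\in\cA$ is held, the state follows
\[
ds_u=h(u,s_u,a)\,du+\sigma(u,s_u,a)\,dW_u,
\]
where $W$ is a $q$-dimensional Brownian motion. The running reward is $r(t,s,a)$, the terminal reward is $g(s)$, the discount rate is $\lambda>0$, and the horizon is $T=N\delta$. Put $K_Q=[0,T]\times\cS\times\cA\subset\R^D$, where $D=1+n+m$. We write $K[\rho]$ for the open $\rho$-neighborhood of a set $K$.

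\begin{assumption}[Smooth Data]\label{as:smooth}
The action set is $\cA=[0,1]^m$. The state space $\cS\subset\R^n$ is compact, and solutions started in $K_Q$ remain in $\cS$ up to time $T$. The functions $h,\sigma,r,g$ are $C^\infty$ on a neighborhood of $K_Q$.
\end{assumption}

\begin{remark}[On Assumption \ref{as:smooth}]
Invariance of $\cS$ is what makes the Bellman equation meaningful on $K_Q$. No regularity of $\cS$ is needed; it may be a box, a simplex, a torus or a rotation group. After multiplication by a cutoff equal to one near $K_Q$, we may assume that the data belong to $C_b^\infty(\R^D)$, meaning that they and all their derivatives are bounded.
\end{remark}

Let $z=(t,s,a)$. The extended state $Z^z_\tau=(t+\tau,s_{t+\tau},a)$ solves $dZ=X_0(Z)\,d\tau+\sum_{j=1}^qX_j(Z)\circ dW^j$, with
\[
X_j=\sum_i\sigma_{ij}\partial_{s_i},\qquad
X_0=\partial_t+\sum_i\Big(h_i-\tfrac12\sum_{j=1}^qX_j\sigma_{ij}\Big)\partial_{s_i}.
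\]
Set $P_\tau f(z)=\E f(Z_\tau^z)$. We use standard facts about stochastic flows with $C_b^\infty$ coefficients \cite{kunita}. On bounded time intervals, derivatives with respect to initial points and parameters have bounded moments of all orders. In particular,
\begin{equation}\label{eq:flow}
\E|Z^z_\tau-Z_\tau^{z'}|^p\le C_p|z-z'|^p,\qquad \tau\le\delta .
\end{equation}
Thus $P_\delta$ preserves bounded Lipschitz functions. Also, $P_\tau f(z)$ is jointly $C_b^\infty$ on $[0,\delta]\times\R^D$ when $f\in C_b^\infty$.

The Bellman equation of \cite{qi25} determines $Q^*$ backward on the slabs
\[
K_l=[T-(l+1)\delta,\,T-l\delta]\times\cS\times\cA,\qquad 0\le l<N.
\]
Let $Q_0\in C_b^\infty(\R^D)$ be an extension of
\[
z\mapsto\int_0^{T-t}e^{-\lambda\tau}P_\tau r(z)\,d\tau+e^{-\lambda(T-t)}P_{T-t}g(z),\qquad T-\delta\le t\le T.
\]
With $\cM f(t,s,a)=\max_{a'\in\cA}f(t,s,a')$, define
\begin{equation}\label{eq:bellman}
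Q_l=\int_0^\delta e^{-\lambda\tau}P_\tau r\,d\tau+e^{-\lambda\delta}P_\delta\cM Q_{l-1}.
\end{equation}
Then $Q^*=Q_l$ on $K_l$. Each $Q_l$ is bounded and Lipschitz on $\R^D$. Since $\cM Q_0=g$ at $t=T$, induction shows that consecutive $Q_l$ agree where their slabs meet. Hence $Q^*$ is Lipschitz on $K_Q$.

\subsection{Brackets of the Driving Vector Fields}

By a \emph{bracket} of length $l\ge1$ we mean a field $[X_{j_1},[X_{j_2},\dots,[X_{j_{l-1}},X_{j_l}]\dots]]$ with $j_l\ne0$. The following is a local form of the condition of Kusuoka and Stroock \cite{ks}, often called UFG.

\begin{assumption}[Finite Generation]\label{as:ufg}
There are an open set $\cO\supset K_Q$ and brackets $Y_1,\dots,Y_k$, with $Y_j=X_j$ for $1\le j\le q$, such that each $[X_j,Y_i]$, $0\le j\le q$, is a linear combination of $Y_1,\dots,Y_k$ on $\cO$ with smooth coefficients.
\end{assumption}

\begin{lemma}[Sufficient Conditions]\label{lem:ufg}
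Assumption \ref{as:ufg} holds if $h$ and $\sigma$ are real-analytic near $K_Q$. It also holds if $\sigma=0$, or if the brackets span the $n$ state directions at every point of $K_Q$.
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian. So each $z\in K_Q$ has a neighborhood and a number $l$ such that, on that neighborhood, the brackets of length $l+1$ are analytic combinations of those of length at most $l$. By the Leibniz rule, all longer brackets are too. Take a finite subcover and a partition of unity. The case $\sigma=0$ is trivial. In the last case, near each point some $n$ brackets form a frame for the state directions, and the same covering argument applies.
\end{proof}

\subsection{Deep Q-Network Architecture}

A network is a feedforward ReLU network with input $z$ and one affine output unit. Its \emph{size} is the number of units and nonzero weights, and its \emph{depth} is the number of hidden layers. It has \emph{bit length} $b$ if all weights and biases lie in $2^{-b}\Z\cap[-2^b,2^b]$. We do not impose the grid decoder of \cite{qi25}; Proposition \ref{prop:rank} explains why.

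\section{Optimal Q-function via Piecewise Rational Iteration}\label{sec:iter}

An integer polynomial has \emph{size at most $M$} if its degree is at most $M$ and the absolute values of its coefficients sum to at most $2^M$. For $M\ge2$, let $\cR_d(M)$ consist of the functions $F:\R^d\to\R$ of the following form. There are at most $M$ polynomials of size at most $M$, called \emph{tests}. A \emph{cell} is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every test. On each cell, $F$ is a quotient of two polynomials of size at most $M$ whose denominator does not vanish there. Continuity is not required.

Any $s$ polynomials of degree at most $M$ in $d$ variables realize at most $(CsM)^d$ sign patterns \cite{warren,pr}. So there are at most $M^C$ cells. In bounds of the form $M^C$, the constant $C$ depends only on the numbers of variables involved. We use two elementary rules.
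\begin{enumerate}[label=(R\arabic*)]
\item\label{r:exact} The following operations on members of $\cR(M)$ give members of $\cR(M^C)$: the sum, or the $j$-th smallest, of at most $M$ functions; the product of two; composition; and definition by cases according to the signs of at most $M$ tests. To see this, pool the tests. On each resulting cell, add the required comparisons or substituted tests, with denominators cleared by even powers.
\item\label{r:taylor} Suppose a function has $C^{p+1}$ norm at most $C_pM$ on each of a family of cubes of the grid $M^{-1}\Z^d$, all within a fixed bounded set. For large $M$, it is within $C_p'M^{-p}$ of a member of $\cR_d(M^2)$ on these (half-open) cubes. Use Taylor polynomials with coefficients rounded to $O_p(\log M)$ bits, and the value zero elsewhere.
\end{enumerate}

Maximization and integration over one variable also have polynomial cost.

\begin{lemma}[Maximization and Integration]\label{lem:closure}
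Let $F\in\cR_{d+1}(M)$.
\begin{enumerate}[label=(\alph*)]
\item There is $G\in\cR_d(M^C)$ with the following property. If $x\in\R^d$ and $F(x,\cdot)$ is within $\eps$ of a $\Lambda$-Lipschitz function $f$ on $[0,1]$, then $|G(x)-\max f|\le3\eps+\Lambda2^{-M}$.
\item If $|F|\le M$, there is $G\in\cR_d(M^C)$ with $|G(x)-\int_0^1F(x,y)\,dy|\le2^{-M}$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:closure}. \end{proof}

This lemma is a tool, and we prove it directly. Related ideas appear in the polynomial complexity bounds for semialgebraic parametrizations in \cite{bn}, and in the study of univariate rational representations in \cite{kn}.

Lemma \ref{lem:closure} can be used only a bounded number of times, because each use raises the complexity to a power. But $P_\delta$ integrates over a whole Brownian path, and a time discretization has more and more variables as the accuracy increases. The next theorem replaces the path by a fixed number of variables.

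\begin{theorem}[Compression of the Transition Law]\label{thm:comp}
Let Assumptions \ref{as:smooth} and \ref{as:ufg} hold, and put $K^\circ=[0,T-\delta]\times\cS\times\cA$. There are constants $C_p$, $p\ge1$, with the following property. For every sufficiently large integer $M$ and every closed cube $\cube$ of the grid $M^{-1}\Z^D$ that meets $K^\circ[1/M]$, there are at most $M$ pairs of smooth maps
\[
\Psi_\omega:\cube\times[-1,1]^k\to\R^D,\qquad \pi_\omega:\cube\times[-1,1]^k\to[0,\infty),
\]
whose $C^p$ norms are at most $C_pM$ for every $p$, such that
\[
\Big|P_\delta f(z)-\sum_\omega\int_{[-1,1]^k}f(\Psi_\omega(z,u))\,\pi_\omega(z,u)\,du\Big|\le C_pM^{-p}\|f\|_\infty
\]
for every $p$, every $z\in\cube$ and every bounded Borel function $f$.
\end{theorem}
\begin{proof} See Appendix \ref{app:comp}. \end{proof}

The proof lifts the diffusion, for a short time, to exponential coordinates in which it has a smooth density. This local step follows the lifting idea of Rothschild and Stein \cite{rs} and the charts of Androulidakis and Skandalis \cite{as}. The diffusion can leave any one chart before time $\delta$. We show that $M^{o(1)}$ sequences of charts account for all but a negligible part of its law, and that their weights depend smoothly on the starting point.

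Call a bounded Lipschitz function $f$ on $\R^D$ \emph{compressible near $K$} if, for every $p$ and all sufficiently large $M$, some $F\in\cR_D(M)$ satisfies $|F-f|\le M^{-p}$ on $K[1/M]$. This is the property that survives the Bellman iteration.

\begin{lemma}[Propagation of Compressibility]\label{lem:prop}
Under Assumptions \ref{as:smooth} and \ref{as:ufg}, $Q_l$ is compressible near $K_l$ for each $0\le l<N$.
\end{lemma}
\begin{proof} See Appendix \ref{app:prop}. \end{proof}

\section{Superalgebraic Approximation via Network Construction}\label{sec:main}

A network evaluates a piecewise rational function by extracting the digits of its input and then doing exact arithmetic. We use bit extraction as in \cite{bmm} and a median of shifted copies as in \cite{lsyz}. For a general account of compiling circuits into networks, see \cite{kratsios}.

\begin{lemma}[Networks for Piecewise Rational Functions]\label{lem:net}
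Let $F\in\cR_D(M)$ with $|F|\le M$, and let $L,b$ be positive integers with $L$ dividing $b$. There is a network of depth at most $CL$, size at most $Cb2^{b/L}+(Mb)^C$ and bit length at most $C(b+\log M)$ with the following property. At each $z\in[0,\frac12]^D$, its output is within $2^{-b}$ of the convex hull of $\{F(z'):|z'-z|_\infty\le2^{-b}\}$. The constant $C$ depends only on $D$.
\end{lemma}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{theorem}[Superalgebraic Rates for DQNs]\label{thm:main}
Let Assumption \ref{as:smooth} hold. Suppose that $h$ and $\sigma$ are real-analytic near $K_Q$, or more generally that Assumption \ref{as:ufg} holds. For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for every $\eps\in(0,\frac12)$, some ReLU network $\hat Q$ satisfies
\[
\sup_{K_Q}|\hat Q-Q^*|\le\eps,\qquad
\operatorname{size}(\hat Q)\le C_\gamma\,\eps^{-\gamma},\qquad
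\operatorname{depth}(\hat Q)\le C_D/\gamma .
\]
Its bit length is at most $C_\gamma\log(1/\eps)$. The constant $C_D$ depends only on $D$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{remark}[On the role of depth]
A network with $L$ hidden layers needs size at least $c\,\eps^{-1/(2L)}$ to approximate a non-affine $C^2$ function on a cube \cite[Theorem 6]{yar17}. Since $Q^*(T,s,a)=g(s)$, depth of order $1/\gamma$ is necessary in general. The depth needed is thus set by the desired rate and not by $T/\delta$. A policy that is greedy for $\hat Q$ loses at most $2\eps$ per decision.
\end{remark}

\begin{remark}[On the constants]
The constant $C_\gamma$ depends on the problem, including $D$, $T$ and $\delta$, and the proof gives no useful bound on this dependence. The theorem removes the dimension from the exponent of $1/\eps$. It does not give polynomial dependence on the dimension in the sense of \cite{jkk}, and it does not address training.
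\end{remark}

\section{Lower Bounds and the Curse of Dimensionality}\label{sec:curse}

\subsection{Tensor-Product Representations}

\begin{proposition}[Separation Rank]\label{prop:rank}
For each even $n=2d$ there is a problem with polynomial data and $T=2\delta$, satisfying Assumption \ref{as:smooth}, with the following property. Write $s=(s',s'')\in\R^d\times\R^d$. If $u_i,v_i$ are measurable and $\sum_{i=1}^Ru_i(s')v_i(s'')$ is uniformly within $\eps$ of $Q^*(0,s,0)$, then $R\ge c_n\eps^{-n/3}$ for all small $\eps$.
\end{proposition}
\begin{proof} See Appendix \ref{app:rank}. \end{proof}

The bound applies to every expansion in tensor-product functions, even with adaptively chosen terms. This covers multilinear interpolation, sparse grids, tensor-product wavelets, and Fourier or Chebyshev series. It also bounds the middle rank of a tensor train in this ordering of the variables. So these remedies, proposed in \cite[Section 5]{qi25}, cannot yield Theorem \ref{thm:main}.

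\subsection{Infinitely Differentiable Coefficients}

For deterministic problems, and for problems with nondegenerate noise, Theorem \ref{thm:main} needs only $C^\infty$ data. One might expect the same in between. We show that this is false under the following hypothesis, which is used nowhere else.

\begin{assumption}[Exponential Hardness with Preprocessing]\label{as:hard}
There is $c_0>0$ such that, for infinitely many $j$, some 3-CNF formula $\varphi(x,x')$ with $x,x'\in\{0,1\}^j$ has the following property. Every Boolean circuit that decides from $x$ whether $\varphi(x,\cdot)$ is satisfiable has at least $2^{c_0j}$ gates.
\end{assumption}

This is a version of the nonuniform exponential time hypothesis in which the circuit may depend on $\varphi$. It is unproved. It holds if some pseudorandom generator computed by linear-size circuits is secure against circuits of exponential size, because membership in the range of such a generator has this form. See \cite{app} for candidate generators.

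\begin{theorem}[Curse of Dimensionality for $C^\infty$ Data]\label{thm:hard}
Under Assumption \ref{as:hard} there is $c>0$ with the following property. For every $d\ge2$ there is a problem satisfying Assumption \ref{as:smooth}, with $n=2d+4$, $m=d$, $q=2$, $\delta=1$ and $T=4$, such that along a sequence $\eps\to0$, every network $\hat Q$ of bit length $b\ge1$ with $\sup_{K_Q}|\hat Q-Q^*|\le\eps$ satisfies
\[
b\cdot\operatorname{size}(\hat Q)\ge\eps^{-cn}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:hard}. \end{proof}

\section{Conclusion and Contributions}\label{sec:concl}

For a fixed decision interval, we have shown when smooth problem data make the optimal Q-function easy for deep networks.
\begin{enumerate}
\item \textbf{Analytic dynamics.} Networks attain every algebraic rate, in every dimension and for arbitrarily degenerate noise.
\item \textbf{What the Bellman iteration preserves.} It can destroy differentiability and low rank, but under finite generation it preserves fast piecewise rational approximation.
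\item \textbf{The limit of smoothness.} Without finite generation, and under Assumption \ref{as:hard}, the exponent can grow linearly with the dimension even for $C^\infty$ data.
\end{enumerate}
It remains to determine whether fully analytic data allow size polylogarithmic in $1/\eps$, and how the best constants grow as $\delta\to0$.

\appendix

\section{Proof of Lemma \ref{lem:closure} (Maximization and Integration)}\label{app:closure}

Both parts rest on a short list of rational functions that locates the real roots of a polynomial for all values of its parameters.

\begin{lemma}[Rational Root Lists]\label{lem:roots}
Let $P(x,y)$, with $x\in\R^d$ and $y\in\R$, have size at most $M$. There are at most $M^C$ functions in $\cR_d(M^C)$ such that, whenever $P(x,\cdot)\not\equiv0$ has a root $y\in[0,1]$, one of them takes at $x$ a value within $2^{-M}$ of $y$.
\end{lemma}

\begin{proof}
Fix such a pair $(x,y)$. Let $\ell\ge1$ be the degree of $P(x,\cdot)$, and let $p_*(x)$ be a coefficient of largest modulus. Put $\bar P=P(x,\cdot)/p_*(x)$ and $b_j=\bar P^{(j)}(y)$. Then $b_0=0$ and $|b_j|\le(\ell+1)!$. Some derivative of $\bar P$ at $0$ has modulus at least one. Expanding it about $y$ gives $\max_{j\ge1}|b_j|\ge1/3$. Set $\tau=2^{-(M+7)\ell}$.

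\step{Step 1: Derivatives identify a root.} The following is a quantitative complex form of Thom's lemma. If a complex root $\zeta$ of $\bar P$ satisfies
\begin{equation}\label{eq:thom}
|\zeta|\le2,\qquad|\bar P^{(j)}(\zeta)-b_j|\le|b_j|/4+\tau\quad(1\le j\le\ell),
\end{equation}
then $|\zeta-y|\le2^{-M-1}$.

To prove it, put $w=\zeta-y$, so that $|w|\le3$, and put $U(t)=\bar P(y+tw)$. The Euler--Maclaurin identity for polynomials reads
\[
U^{(j+1)}(0)=\sum_{i\ge0}\frac{B_i}{i!}\big(U^{(i+j)}(1)-U^{(i+j)}(0)\big),\qquad j\ge0,
\]
and the Bernoulli numbers satisfy $\sum_i|B_i|/i!<2$. Since $U(0)=U(1)=0$, the number $\beta=\max_{j\ge1}|b_jw^j|$ obeys $\beta\le2(\beta/4+3^\ell\tau)$. Hence
\[
\tfrac13\min(1,|w|)^\ell\le\beta\le4\cdot3^\ell\tau,
\]
which gives $|w|\le36\cdot2^{-M-7}\le2^{-M-1}$.

\step{Step 2: A filter for that root.} Let $\mathcal G$ be the set of numbers $\pm i2^j\tau/32$ with $0\le i\le64$ and $0\le j\le\lceil\log_2((\ell+1)!/\tau)\rceil$. It has at most $M^C$ elements, each with at most $M^C$ bits. Round $b_j$ toward zero to $c_j\in\mathcal G$, and put $r_j=(|c_j|+\tau)/16$. Then $|c_j|\le|b_j|$ and $|b_j-c_j|\le r_j$. Define
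\[
f_0(\zeta)=\zeta,\qquad f_j(\zeta)=(\bar P^{(j)}(\zeta)-c_j)/r_j\quad(1\le j\le\ell).
\]
We have $|f_j(y)|\le1$ for all $j$. Any root with $|f_j(\zeta)|\le2$ for all $j$ satisfies \eqref{eq:thom}.

Divide $[1,2]$ into $E=\ell(\ell+1)+1$ equal intervals. The interior of one of them contains none of the numbers $|f_j(\zeta)|$, where $\zeta$ ranges over the roots. Let $\theta$ be its midpoint. Every ratio $|f_j(\zeta)|/\theta$ then differs from $1$ by at least $1/(4E)$. Call a root \emph{inner} if all its ratios are below one. The root $y$ is inner, and by Step 1 every inner root is within $2^{-M-1}$ of $y$. Let $\mu$ be the number of inner roots, with multiplicity, and put
\[
H(\zeta)=\prod_{j=0}^\ell\big(1+(f_j(\zeta)/\theta)^\nu\big),\qquad \kappa=\Big(1+\frac1{4E}\Big)^{1-\nu},
\]
where $\nu$ is a sufficiently large fixed power of $M$.

At an inner root, $H=1+O(\ell\kappa)$. At any other root, all factors have modulus at least $1-\kappa$, and one has modulus at least $\max(1,|\zeta|)/(4\kappa)$. (If $|\zeta|>2$, use the factor $j=0$.) So $\zeta/H(\zeta)=O(\kappa)$ there. Therefore
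\[
\rho=\frac1\mu\sum_{\bar P(\zeta)=0}\frac{\zeta}{H(\zeta)}
\qquad\text{satisfies}\qquad|\rho-y|\le2^{-M-1}+O(\ell^2\kappa)\le2^{-M}.
\]

\step{Step 3: Size and number of the formulas.} If $\Gamma$ is the companion matrix of $\bar P$, then
\[
\rho=\frac{\operatorname{tr}(\Gamma\operatorname{adj}H(\Gamma))}{\mu\det H(\Gamma)}.
\]
Freeze $\ell$, the index of $p_*$, $\theta$, $\mu$ and the vector $(c_j)$. Clear the rational constants and the powers of $p_*$ and of the leading coefficient. This expresses $\rho$ as a quotient of integer polynomials in $x$, with denominator nonzero at the given $x$. Their size is at most $M^C$, because degrees and logarithms of coefficient sums are subadditive under products, and the determinant has $\ell!$ terms. Give the quotient the value zero where its denominator vanishes.

There are at most $M^C$ choices of $\ell$, the index, $\theta$ and $\mu$. Given these, $(c_j)$ is determined by the signs at $(x,y)$ of $p_*$ and of the polynomials $\partial_y^jP-cp_*$, with $j\le\ell$ and $c\in\mathcal G$. These are at most $M^C$ polynomials of degree at most $M$ in $d+1$ variables. By the sign pattern bound, at most $M^C$ vectors $(c_j)$ occur as $(x,y)$ varies.
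\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
\textbf{Part (a).} Consider the tests of $F$ together with the numerators of the $y$-derivatives of its rational pieces. Apply Lemma \ref{lem:roots} to each of these polynomials. Clip the resulting functions to $[0,1]$, add the constants $0$ and $1$, and call the list $(\rho_j)$. By \ref{r:exact}, $G(x)=\max_jF(x,\rho_j(x))$ belongs to $\cR_d(M^C)$. Clearly $G(x)\le\max f+\eps$.

For fixed $x$, mark $0$, $1$ and the roots in $[0,1]$ of those polynomials that do not vanish identically in $y$. Between consecutive marks, $F(x,\cdot)$ is monotone. Moving from a maximizer of $f$ in the direction of increase, we reach a mark $y$ with $f(y)\ge\max f-2\eps$. Some $\rho_j(x)$ is within $2^{-M}$ of $y$. Hence $G(x)\ge\max f-3\eps-\Lambda2^{-M}$.

\medskip\noindent\textbf{Part (b).} Let $M'$ be a large fixed power of $M$, and put $\eta=2^{-M'}$. For each denominator $B$ of $F$ and each $1\le\ell\le M$, let $B_\ell$ be its truncation to degree $\ell$ in the last variable. Form the resultant
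\[
\operatorname{Res}_\zeta\big(B_\ell(x,\zeta),B_\ell(x,2y-\zeta)\big),
\]
which has size at most $M^C$. If $B(x,\cdot)$ has degree $\ell$ and roots $\zeta_i$, the resultant is a nonzero multiple of $\prod_{i,j}(2y-\zeta_i-\zeta_j)$. So it vanishes at every $\operatorname{Re}\zeta_i$.

Apply Lemma \ref{lem:roots}, with parameter $2M'$, to these resultants and to the tests of $F$. After clipping and sorting, we obtain functions
\[
0=y_0(x)\le y_1(x)\le\dots\le y_J(x)=1
\]
in $\cR_d(M'^C)$, with $J\le M'^C$. Fix $x$ and an interval $I=[y_i(x),y_{i+1}(x)]$. Any root in $I$ of a test that is not identically zero in $y$ lies within $\eta^2$ of an endpoint. So does any real part in $I$ of a zero of a nonzero denominator. If $|I|\ge\eta$, rescale $I$ to $[0,1]$; these points then avoid $(\eta,1-\eta)$.

Cover $[4\eta,1-4\eta]$ by the two halves of each interval $[2^{-j-1},2^{-j}]$, $1\le j\le M'-3$, and by their mirror images. On each such piece, $F(x,\cdot)$ is a single quotient $A/B$. Rescale the piece to $[-1,1]$. Then $B$ has no zero in $|\zeta|\le3$. Normalizing $B(0)=1$, we get $|B|\le(4/3)^M$ on $[-1,1]$ and $|B|\ge3^{-M}$ on $|\zeta|\le2$. Bernstein's growth inequality gives $|A|\le5^M\sup_{[-1,1]}|A|$ on $|\zeta|\le2$. Consequently
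\[
|A/B|\le M20^M\qquad\text{on }|\zeta|\le2 .
\]
Taylor polynomials of degree $\nu$ thus approximate $A/B$ on $[-1,1]$ within $M20^M2^{-\nu}$, and its derivative there is at most $M20^M$.

Use the Gauss rule with $M'^2$ nodes on each piece, and round nodes and weights down to multiples of $2^{-2M'^2}$. This gives a rule $(t_j,w_j)$ on $[0,1]$ that is independent of $x$ and $I$, with $w_j\ge0$ and $\sum_jw_j\le1$. Its error, including the two omitted end intervals, is $O(M\eta)$. If $|I|<\eta$, the integral over $I$ and the scaled rule are both at most $M\eta$ in modulus. Hence
\[
G(x)=\sum_{i<J}(y_{i+1}-y_i)\sum_jw_j\,F\big(x,\,y_i+t_j(y_{i+1}-y_i)\big)
\]
has error $O(JM\eta)\le2^{-M}$. It belongs to $\cR_d(M^C)$ by \ref{r:exact}.
\end{proof}

\section{Proof of Theorem \ref{thm:comp} (Compression of the Transition Law)}\label{app:comp}

A quantity is called \emph{negligible} if it is $O(M^{-p})$ for every $p$, uniformly in $\cube$ and $z$.

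We use the subelliptic estimate of H\"ormander \cite{hor}, in the form proved by Kohn \cite{kohn}. Let $\mathcal H=\sum_{j\ge1}E_j^2+E_0+c$, with finitely many smooth vector fields $E_j$. Suppose each coordinate field is a smooth combination of the $E_j$, $j\ge0$, and their commutators up to a fixed length. Then there is $\alpha>0$ such that, for every real $s$, all compactly supported cutoffs $\zeta,\zeta'$ with $\zeta'=1$ near $\operatorname{supp}\zeta$, and every distribution $w$,
\begin{equation}\label{eq:sub}
\|\zeta w\|_{H^{s+\alpha}}\le C\big(\|\zeta'\mathcal Hw\|_{H^s}+\|\zeta'w\|_{H^s}\big).
\end{equation}
The constants are uniform over families in which the fields, $c$ and the coefficients of those combinations are bounded in $C^\infty$.

\step{Step 1: Lifting the vector fields.} Put $Y_0=X_0$. By Assumption \ref{as:ufg} and the Jacobi identity, after shrinking $\cO$,
\[
[Y_i,Y_j]=\sum_{l=0}^kc_{ij}^lY_l\quad\text{on }\cO,\qquad0\le i,j\le k,
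\]
with $c_{ij}^l\in C_b^\infty(\R^D)$ and $c_{ij}^0=0$. Fix $\eta>0$ with $K_Q[3\eta]\subset\cO$. For $v=(v_0,\dots,v_k)$, let $\Phi(z,v)$ be the time-one flow of $Y_v=\sum_iv_iY_i$ from $z$, and put $z_\theta=\Phi(z,\theta v)$. Define $B(z,v)$ as the value at $\theta=1$ of the matrix solution of
\[
B'=I-A(\theta)B,\qquad B(0)=0,\qquad A_{lj}(\theta)=\sum_iv_ic^l_{ij}(z_\theta).
\]
If the path $z_\theta$ stays in $\cO$, then $\partial_{v_i}z_\theta$ and $\sum_jB_{ji}(\theta)Y_j(z_\theta)$ both solve $\xi'=DY_v(z_\theta)\xi+Y_i(z_\theta)$ with $\xi(0)=0$. So they coincide. Also $B(z,v)=I+O(|v|)$, and row $0$ of $B(z,v)$ is that of $I$.

Let $\psi(v)$ be a cutoff, equal to one near $0$ and supported where $\|B^{-1}-I\|\le\frac12$ for all $z$. Let $\tilde Y_i(z,v)$ be column $i$ of $I+\psi(B^{-1}-I)$, regarded as a vector field in $v$ with parameter $z$. These fields are $C_b^\infty$, form a frame with $C_b^\infty$ inverse, and satisfy $\tilde Y_iv_0=\mathbf 1_{i=0}$. For some $\rho_1\in(0,1)$ we have $|\Phi(z,v)-z|<\eta$ whenever $|v|\le\rho_1$, and
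\begin{equation}\label{eq:related}
D_v\Phi(z,v)\,\tilde Y_i(z,v)=Y_i(\Phi(z,v)),\qquad z\in K_Q[2\eta],\ |v|\le\rho_1.
\end{equation}

Let $\mul(z,w,v)$ be the time-one flow of $\sum_iv_i\tilde Y_i(z,\cdot)$ from $w$. Its component $0$ is $w_0+v_0$. Choose $\rho\le\rho_1/100$ so that $\|D_v\mul-I\|\le\frac12$ for $|w|,|v|\le10\rho$. In this range $|\mul(z,w,v)-w|\le2|v|$, and \eqref{eq:related} gives
\begin{equation}\label{eq:mult}
\Phi(z,\mul(z,w,v))=\Phi(\Phi(z,w),v),\qquad z\in K_Q[2\eta].
\end{equation}
For $|w|\le10\rho$ and $|w'-w|\le4\rho$, the equation $\mul(z,w,v)=w'$ has a unique solution $v=\mul^-(z,w,w')$ with $|v|\le10\rho$. It has bounded derivatives of all orders and satisfies $|v|\le2|w'-w|$.

\step{Step 2: A smooth density for short times.} For $1\le i\le k$, form $\hat Y_i$ from $\tilde Y_0,\dots,\tilde Y_q$ by the same commutators that form $Y_i$ from $X_0,\dots,X_q$. Put $G_i=\tilde Y_i-\hat Y_i$. The relation \eqref{eq:related} passes to commutators, so $D_v\Phi\,G_i=0$ in that range. Also $G_iv_0=0$. With additional independent Brownian motions $\bar W^i$, solve
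\[
dv=\tilde Y_0\,d\tau+\sum_{j=1}^q\tilde Y_j\circ dW^j+\sum_{i=1}^kG_i\circ d\bar W^i,\qquad v(0)=0.
\]
Then $v(\tau)=(\tau,u(\tau))$ with $u(\tau)\in\R^k$. The added noise is invisible to $\Phi$. Thus, for $z\in K_Q[2\eta]$, we have $\Phi(z,v(\tau))=Z_\tau^z$ until $|v|$ reaches $\rho_1$.

The generator of $v$ is $\cL_z=\tilde Y_0+\frac12\sum_{j=1}^q\tilde Y_j^2+\frac12\sum_iG_i^2$. Its fields generate the whole frame, because $\tilde Y_i=\hat Y_i+G_i$. The adjoint has the same second-order fields, and its drift differs from $-\tilde Y_0$ by a smooth combination of them. So \eqref{eq:sub} applies to $\cL_z^*$, uniformly in $z$.

Define the measure $\mu_z$ on $\R^{1+k}$ by $\langle\mu_z,\phi\rangle=\int_0^\infty\E\phi(v(\tau))\,d\tau$. Dynkin's formula shows that $\cL_z^*\mu_z$ is minus the Dirac mass at $0$. Hence $\cL_z^*(v_0^\nu\mu_z)=-\nu v_0^{\nu-1}\mu_z$ for integers $\nu\ge1$. Differentiating in $z$,
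\[
\cL_z^*(v_0^\nu\partial_z^\beta\mu_z)=-\nu v_0^{\nu-1}\partial_z^\beta\mu_z-\sum_{\beta'<\beta}\binom\beta{\beta'}(\partial_z^{\beta-\beta'}\cL_z^*)(v_0^\nu\partial_z^{\beta'}\mu_z).
\]
We claim that, for every $\beta$ and $s$, the distribution $v_0^\nu\partial_z^\beta\mu_z$ is bounded in $H^s_{\rm loc}$, uniformly in $z$, once $\nu$ is large. By the moment bounds for flows, $\partial_z^\beta\mu_z$ is bounded in some $H^{-s_0}_{\rm loc}$. By induction on $|\beta|$, the sum above is as regular as we wish for large $\nu$. Each further increase of $\nu$ by one then gains $\alpha$ derivatives, by \eqref{eq:sub}. This proves the claim.

By Sobolev embedding and weak continuity in time, $u(\Delta)$ has a density $p_\Delta(z,u)$ for $0<\Delta\le1$. It is jointly smooth, and its $C^p$ norm on $\R^D\times\{|u|\le1\}$ is at most $C_p\Delta^{-C_p}$.

\step{Step 3: Iterating the local kernel.} Put $J=\lceil(\log M)^{3/2}\rceil$ and $\Delta=\delta/J$. For large $M$, $\Delta\le\rho/2$. Take cutoffs with values in $[0,1]$ as follows: $\chi_1$ equals one on $K_Q[\eta/2]$ and is supported in $K_Q[\eta]$; $\chi_2$ equals one on $|u|\le\rho/4$ and is supported in $|u|<\rho/2$. Define
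\[
\kappa(z,u)=\chi_1(z)\chi_2(u)p_\Delta(z,u),\qquad
\cK f(z)=\int f\big(\Phi(z,(\Delta,u))\big)\kappa(z,u)\,du .
\]
The It\^o coefficients of $u$ are bounded. The exponential martingale inequality therefore gives
\begin{equation}\label{eq:exp}
\sup_z\int e^{|u|/\sqrt\Delta}\kappa(z,u)\,du\le C,
\end{equation}
and also $|\cK f-P_\Delta f|\le Ce^{-c/\Delta}\|f\|_\infty$ on $K_Q[\eta/2]$.

Each $z\in\cube$ is within $C/M$ of $K^\circ$. By invariance and \eqref{eq:flow}, the probability that $Z_\tau^z\notin K_Q[\eta/2]$ is negligible, uniformly for $\tau\le\delta$. Moreover $\|\cK\|\le1$, and $Je^{-c/\Delta}$ is negligible. The identity
\[
\cK^J-P_\delta=\sum_{i=0}^{J-1}P_{i\Delta}(\cK-P_\Delta)\cK^{J-1-i}
\]
thus shows that $\cK^Jf(z)-P_\delta f(z)$ is a negligible multiple of $\|f\|_\infty$.

For $\mathbf u=(u_1,\dots,u_{J-1})$, put $v^i=(\Delta,u_i)$, $z_0=z$ and $z_i=\Phi(z_{i-1},v^i)$. Then
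\begin{equation}\label{eq:paths}
\cK^Jf(z)=\int\cK f(z_{J-1})\,\Pi(z,\mathbf u)\,d\mathbf u,\qquad
\Pi(z,\mathbf u)=\prod_{i=1}^{J-1}\kappa(z_{i-1},u_i).
\end{equation}
Let $\Omega$ be the set of $\mathbf u$ with all $|u_i|\le\rho/2$ and $\sum_i|v^i|\le R$, where $R=C_*\sqrt J$. By \eqref{eq:exp}, the mass of $\Pi$ outside $\Omega$ is at most $C^Je^{-(R-\delta)/\sqrt\Delta}$. This is at most $e^{-J}$ if $C_*$ is large. So we may restrict \eqref{eq:paths} to $\Omega$. Our choice of $J$ makes $e^{-J}$ negligible while keeping $e^{CR}=M^{o(1)}$ for every constant $C$.

\step{Step 4: Encoding a path by a short word.} Let $\bar z$ be the center of $\cube$. Fix an ordered finite $\rho/4$-net $\mathcal E$ in the ball $|v|\le3\rho$. For $\mathbf u\in\Omega$, we define functions $y^i(z)$ and $w^i(z)$ on $\cube$, starting from $y^0=z$ and $w^0=0$. At stage $i$, compute $w'=\mul(y^{i-1},w^{i-1},v^i)$.
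\begin{itemize}
\item If $|w'(\bar z)|\le\rho$, put $y^i=y^{i-1}$ and $w^i=w'$.
\item Otherwise \emph{restart}. Take the first $\mathsf e\in\mathcal E$ with $|w'(\bar z)-\mathsf e|\le\rho/4$, and put $y^i=\Phi(y^{i-1},\mathsf e)$ and $w^i=\mul^-(y^{i-1},\mathsf e,w')$.
\end{itemize}
At the center we always have $|w^i|\le\rho$ and $|w'|\le3\rho$, and $|w^i|\le\rho/2$ after a restart. Each restart therefore uses up at least $\rho/4$ of the length $\sum_i|v^i|$, so there are at most $4R/\rho$ restarts.

Let $\omega(\mathbf u)$ be the sequence of letters $\mathsf e$ used; we do not record when they were used. There are at most $e^{CR}\le M$ such words. They partition $\Omega$ into Borel sets $\Omega_\omega$ that do not depend on $z\in\cube$. The map $\phi_\omega=y^{J-1}$ depends only on the word. So does component $0$ of $w^{J-1}$, which equals $(J-1)\Delta-\sum_{\mathsf e\in\omega}\mathsf e_0$.

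We next bound derivatives in $z$. The maps $z\mapsto\Phi(z,v)$ and $(y,w)\mapsto(y,\mul(y,w,v))$ differ from the identity by at most $C_p|v|$ in $C^p$. The restart maps have bounded derivatives. For a map $F$, put
\[
[F]_p=\max\Big(1,\max_{1\le j\le p}\|D^jF\|_\infty^{1/j}\Big).
\]
By Fa\`a di Bruno's formula, composing $F$ with a map of the first kind multiplies $[F]_p$ by at most $1+C_p|v|$. A restart multiplies it by at most $C_p$. Hence the derivatives of orders $1,\dots,p$ of $z_i$, $y^i$, $w^i$ and $w'$ are at most $e^{C_pR}$.

For $p=1$ this shows, inductively in $i$, that $w^i$ and $w'$ vary by at most $Ce^{CR}/M\le\rho$ on $\cube$. So the recursion stays within the domains of $\mul$ and $\mul^-$ on the whole cube, and $|w^i|\le2\rho$ there.

Finally,
\begin{equation}\label{eq:track}
z_i=\Phi(y^i,w^i)\qquad\text{whenever }z_0,\dots,z_{i-1}\in K_Q[\eta].
\end{equation}
Indeed, if $z_{i-1}=\Phi(y^{i-1},w^{i-1})\in K_Q[\eta]$, then $y^{i-1}\in K_Q[2\eta]$. So \eqref{eq:mult} gives $z_i=\Phi(y^{i-1},w')$. At a restart, apply \eqref{eq:mult} once more, to $w'=\mul(y^{i-1},\mathsf e,w^i)$.

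\step{Step 5: Summing over the paths with a given word.} Let $\mathbf u\in\Omega_\omega$. Write
\[
\mul(\phi_\omega(z),w^{J-1},(\Delta,u))=(\tau_\omega,\tilde u),
\]
where $\tau_\omega$ depends only on $\omega$. Define $\Psi_\omega(z,\tilde u)=\Phi(\phi_\omega(z),(\tau_\omega,\tilde u))$. Its $C^p$ norm is at most $e^{C_pR}$. If $\Pi(z,\mathbf u)\kappa(z_{J-1},u)\ne0$, then $z_0,\dots,z_{J-1}\in K_Q[\eta]$. In that case \eqref{eq:track} and \eqref{eq:mult} give
\[
\Phi(z_{J-1},(\Delta,u))=\Psi_\omega(z,\tilde u).
\]

On $|u|<5\rho$, the derivative of $u\mapsto\tilde u$ is within $\frac12$ of the identity. This map is therefore a diffeomorphism onto an open subset of $(-1,1)^k$. It carries $\kappa(z_{J-1},u)\,du$ to a measure $\tilde\kappa(z,\mathbf u,\tilde u)\,d\tilde u$. Since $\kappa$ is supported in $|u|<\rho/2$, the extension of $\tilde\kappa$ by zero is smooth in $(z,\tilde u)$, with $C^p$ norm at most $\Delta^{-C_p}e^{C_pR}$. Put
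\[
\pi_\omega(z,\tilde u)=\int_{\Omega_\omega}\Pi(z,\mathbf u)\,\tilde\kappa(z,\mathbf u,\tilde u)\,d\mathbf u .
\]
The integral \eqref{eq:paths}, restricted to $\Omega$, is exactly $\sum_\omega\int f(\Psi_\omega)\pi_\omega\,d\tilde u$.

It remains to bound the derivatives of $\pi_\omega$. By the Leibniz rule, a $z$-derivative of $\Pi$ of order at most $p$ is a sum of at most $J^p$ products, each with at most $p$ differentiated factors. On $\Omega$, bound each differentiated factor by $\Delta^{-C_p}e^{C_pR}\mathbf 1_{|u_i|\le\rho/2}$. Then extend the integral to all $\mathbf u$ and integrate in the order $u_{J-1},\dots,u_1$. Each undifferentiated factor has integral at most one. Hence
\[
\|\pi_\omega\|_{C^p}\le C_p\big(J\Delta^{-C_p}e^{C_pR}\big)^{p+1}=M^{o(1)}.
\]
This proves the theorem. \qed

\section{Proof of Lemma \ref{lem:prop} (Propagation of Compressibility)}\label{app:prop}

To prove compressibility near $K$, it suffices to find a constant $C$, independent of $p$, with the following property. For every $p$ and all large $M$, some member of $\cR_D(M^C)$ has error $O_p(M^{-p})$ on $K[M^{-C}]$. Indeed, one then replaces $M$ by $\lfloor M^{1/C}\rfloor$ and increases $p$.

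By \ref{r:exact} and \ref{r:taylor}, functions in $C_b^\infty$ are compressible, and so are sums and products of two compressible functions. This covers $Q_0$ and the reward term in \eqref{eq:bellman}. It remains to treat $\cM$ and $P_\delta$.

\step{Maximization.} Replacing one action coordinate of a point by a value in $[0,1]$ does not increase its distance to $K_l$. By Lemma \ref{lem:closure}(a), maximizing over this coordinate therefore preserves compressibility near $K_l$. Repeat for all $m$ coordinates.

\step{Expectation.} Let $l\ge1$, and let $f$ be compressible near $K_{l-1}$. Fix $p$. Choose $F$ with $|F-f|\le M^{-p}$ on $K_{l-1}[1/M]$, and clip it so that $|F|\le\lceil\|f\|_\infty\rceil$. Then $F\in\cR_D(M^C)$.

Apply Theorem \ref{thm:comp}, with $M^2$ in place of $M$, on the cubes meeting $K_l[M^{-2}]$. Index the pairs on each cube by $1\le\omega\le M^2$, adding zero weights if needed. By \ref{r:taylor}, approximate $\Psi_\omega$ and $\pi_\omega$ within $M^{-p-3}$ by maps $\tilde\Psi_\omega$ and $\tilde\pi_\omega$ with components in $\cR_{D+k}(M^C)$. For large $M$, the function
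\[
G(z,u)=\sum_\omega F(\tilde\Psi_\omega(z,u))\,\tilde\pi_\omega(z,u)
\]
belongs to $\cR_{D+k}(M^C)$ and is bounded by $M^C$.

Let $z\in K_l[M^{-2}]$. By invariance and \eqref{eq:flow}, the probability that $Z_\delta^z\notin K_{l-1}[1/(2M)]$ is negligible. Apply Theorem \ref{thm:comp} to indicator functions. It shows that the weights $\pi_\omega\,du$ have total mass at most $2$, and negligible mass where $\Psi_\omega\notin K_{l-1}[1/(2M)]$. Everywhere else, $\tilde\Psi_\omega\in K_{l-1}[1/M]$, and so $|F(\tilde\Psi_\omega)-f(\Psi_\omega)|=O(M^{-p})$. Replacing $\pi_\omega$ by $\tilde\pi_\omega$ costs $O(M^2M^{-p-3})$. Thus
\[
\Big|\int_{[-1,1]^k}G(z,u)\,du-P_\delta f(z)\Big|=O_p(M^{-p}).
\]
Now apply Lemma \ref{lem:closure}(b) $k$ times. The result lies in $\cR_D(M^C)$, with $C$ depending only on $D$ and $k$, and the additional error is $O(2^{-M})$. Hence $P_\delta f$ is compressible near $K_l$. Induction on $l$ finishes the proof. \qed

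\section{Proofs of Lemma \ref{lem:net} and Theorem \ref{thm:main} (Network Construction)}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Let $\eta=2^{-b-\lceil\log_2(2D+1)\rceil}$. Call $x\in[0,1)$ \emph{good} if its distance to $2^{-b}\Z$ is at least $\eta/4$.

\step{Step 1: Digits.} Put $\beta=b/L$. For good $x$, each indicator $\mathbf 1_{x\ge j2^{-\beta}}$, $0<j<2^\beta$, is computed exactly by a ramp of width $\eta/4$, that is, by two ReLU units. The first $\beta$ binary digits of $x$ are linear combinations of these indicators. The remainder $2^\beta x-\lfloor2^\beta x\rfloor$ is a linear combination of them and $x$, and it stays at least $\eta/4$ away from the next set of thresholds. Repeating $L$ times extracts $b$ digits with depth $O(L)$ and size $O(b2^\beta+b^2)$.

\step{Step 2: Arithmetic.} Sums and products of $j$ integers of $j$ bits, and integer quotients of $j$-bit integers, have majority circuits of constant depth and size $j^{O(1)}$ \cite{hab}. Given the digits of a grid point $z'$, such circuits compute the signs of all tests of $F$. They then select one of the at most $M^C$ cells, evaluate its numerator and denominator, and divide. This yields $F(z')$ within $2^{-b}$, in constant depth and size $(Mb)^C$. On integer arguments a threshold gate is $u_+-(u-1)_+$, so ReLU units simulate the circuit exactly.

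\step{Step 3: All inputs.} Run this network on the $2D+1$ points $z+j\eta(1,\dots,1)$, $0\le j\le2D$. Each coordinate fails to be good for at most one $j$. So at least $D+1$ copies return $F(z')$ within $2^{-b}$, each at some grid point with $|z'-z|_\infty\le2^{-b}$. The median of all outputs lies between the smallest and the largest of these correct values. A sorting network of $\min$ and $\max$ gates computes it, with size and depth depending only on $D$. All weights used have the stated bit length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $p\ge2$. For large $M$, Lemma \ref{lem:prop} gives $F_l\in\cR_D(M)$ with $|F_l-Q_l|\le M^{-p}$ on $K_l[1/M]$. Approximate the times separating the slabs within $M^{-p}$ by dyadic numbers, and use these to select one $F_l$ according to $t$. After clipping, we obtain $F\in\cR_D(M^C)$ with $|F|\le M$.

Let $z\in K_Q$ and $|z'-z|=O(M^{-p})$, and let $l$ be the index selected at $z'$. Moving the time coordinate of $z$ by $O(M^{-p})$ gives a point $z''\in K_l$. In particular $z'\in K_l[1/M]$. Since $Q_l$ and $Q^*$ are Lipschitz and agree at $z''$,
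\[
|F(z')-Q^*(z)|=O(M^{-p}).
\]

Map $K_Q$ into $[0,\frac12]^D$ by a fixed translation and scaling with dyadic coefficients. Apply Lemma \ref{lem:net} with $L=\lceil2/\gamma\rceil$, and with $b$ the least multiple of $L$ such that $2^{-b}\le M^{-p}$. The network has error $O(M^{-p})$ on $K_Q$, depth at most $C_D/\gamma$, bit length $O(\log M)$, and size
\[
O\big(M^{p\gamma/2}\log M+(M\log M)^{C}\big).
\]
The exponent $C$ does not depend on $p$. Choose $p\ge2C/\gamma$, and let $M$ be a sufficiently large constant multiple of $\eps^{-1/p}$. The error is then at most $\eps$, and the size is $O(\eps^{-\gamma})$.
\end{proof}

\section{Proof of Proposition \ref{prop:rank} (Separation Rank)}\label{app:rank}

Take $\cS=[-1,2]^{2d}$, $\cA=[0,1]$, $h=\sigma=g=0$ and $r=a(\frac1{16}-|s'-s''|^2)$. Then $Q^*(0,s,0)$ is a positive multiple of $f(s'-s'')$, where $f(x)=(\frac1{16}-|x|^2)_+$.

Restrict $s',s''$ to $[0,1]^d$, and sum over the translates $s''+j$ with $j\in\{-1,0,1\}^d$. This turns the given approximation into an $O(\eps)$-approximation, of rank at most $R$, to the periodization of $f(s'-s'')$. The singular values of that kernel are $|\hat f(j)|$, $j\in\Z^d$. By \cite[Ch.~IV, Theorem 4.15]{sw} and the asymptotics of Bessel functions,
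\[
\hat f(j)=c\,|j|^{-d/2-1}J_{d/2+1}(\pi|j|/2)=c'|j|^{-(d+3)/2}\big(\cos(\pi|j|/2-\phi_d)+O(1/|j|)\big),
\]
with $c'\ne0$.

If $j_1\ge|j|/2$, then increasing $j_1$ by one increases $|j|$ by an amount in $[\frac12,1]$. At one of these two points the cosine has modulus at least $\sin(\pi/8)$. For large $K$, at least $cK^d$ singular values therefore exceed $cK^{-(d+3)/2}$. Take $K$ to be a large multiple of $(R+1)^{1/d}$. By the Schmidt--Eckart--Young theorem, the $L^2$ error is at least $cK^{-3/2}$. Hence $R\ge c\,\eps^{-2d/3}$ for small $\eps$. \qed

\section{Proof of Theorem \ref{thm:hard} (Curse of Dimensionality for $C^\infty$ Data)}\label{app:hard}

The controller will write an assignment into $d$ state variables with a single action. The noise will then check one random clause. A check involves only three state variables, so the accuracy needed to detect its outcome has an exponent independent of $d$.

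Fix $d$. After padding, Assumption \ref{as:hard} gives, for infinitely many $\ell$, a formula $\varphi(x,x')$ with $x,x'\in\{0,1\}^{d\ell}$ that requires $2^{c_0d(\ell-1)}$ gates. We may assume that its clauses are distinct and that each has three distinct variables. View $(x,x')$ as the digits of $2d$ \emph{registers} of $\ell$ bits each, the first $d$ holding $x$.

A \emph{check} is a clause together with one of its seven satisfying assignments. There are $B=O(\ell^3)$ checks. The number of checks that agree with $(x,x')$ equals the number $\operatorname{sat}(x,x')$ of satisfied clauses. To check $i$, attach a set $I_i$ of exactly three registers containing its variables.

\step{Step 1: Elementary operations.} Put $\mu=4^{-\ell}$, $\nu=2^{-\sqrt\ell}$ and $\kappa=\ell^{-5}$. The state is $(\theta,\xi,\xi',y,f)$, where $y\in\R^{2d}$ and the other coordinates are scalar. The coordinate $\theta$ never moves. The following operations take place in disjoint time windows of length at least $c/\ell$.

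To \emph{add} a quantity to a coordinate, use as its drift that quantity times a smooth time bump of integral one. The quantity may depend on the action and on coordinates that are at rest. To \emph{shake} $\xi$ or $\xi'$, give it a diffusion coefficient equal to $\nu$ times a smooth time bump of $L^2$ norm one. Given the past, the shaken coordinate divided by $\nu^2$ is Gaussian with standard deviation $2^{\sqrt\ell}$. Modulo one, it therefore has density $1+O(\kappa)$.

Split $\R/\Z$ into $B$ equal arcs. Choose smooth functions $\chi_1,\dots,\chi_B$ and $\psi$ with values in $[0,1]$ as follows. The function $\chi_i$ is supported in arc $i$ and equals one there, except within $\kappa/B$ of its ends. The \emph{alarm} $\psi$ equals one within $\kappa/B$ of the arc ends, and zero beyond distance $2\kappa/B$. Evaluated at $\xi/\nu^2$, these functions select a check. The same construction with two arcs gives a function $\chi'$, the smoothed indicator of one arc, and an alarm $\psi'$. Evaluated at $\xi'/\nu^2$, they read a random bit.

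\step{Step 2: The problem at scale $\ell$.} The terminal reward is zero. The four periods are as follows.
\begin{enumerate}
\item On $[0,1]$, nothing happens.
\item On $[1,2]$, add $\mu(2^\ell-1)a_j$ to $y_{d+j}$ for $1\le j\le d$, and shake $\xi$.
\item On $[2,3]$, run $3\ell$ stages, one for each bit position in the three registers of the selected check. In each stage, first shake $\xi'$. Then add $\mu(\psi+\psi')$ to $f$. Then subtract $\mu2^j\beta$ from the coordinate of $y$ for the register concerned, where $j\in\{0,\dots,\ell-1\}$ is the bit position. Here $\beta$ is the value prescribed by the check if this bit is one of its three variables, and $\beta=\chi'$ otherwise. Formally, the drift is the sum over $i$ of $\chi_i$ times the drift for check $i$.
\item On $[3,4]$, the state rests. The reward rate is $\mu e^{\lambda t}a_1G$ times a time bump of integral one, where
\[
G=\frac{\mu^2}{16}-\sum_i\chi_i\sum_{j\in I_i}y_j^2-f .
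\]
\end{enumerate}

\step{Step 3: One smooth problem.} On bounded sets, the $C^p$ norms of these coefficients are at most $\ell^{C_p}(\nu+2^{-\ell}\nu^{-2p})$. This decays faster than every power of $\ell$. Multiply the coefficients at scale $\ell$ by a bump in $\theta$ that equals one at $1/\ell$ and has width $c\ell^{-2}$, so that the bumps have disjoint supports. The sum over $\ell$ converges in $C^\infty$.

Let $\cS=[-2,2]^n$. Multiply $h$ and $\sigma$ by a cutoff that equals one on $[-1,1]^n$ and vanishes near $\partial\cS$. Assumption \ref{as:smooth} now holds.

Let $s_x$ be the state with $\theta=1/\ell$, with $y_1,\dots,y_d$ equal to $\mu$ times the registers of $x$, and with all other coordinates zero. From this state, only $\xi$ and $\xi'$ can leave $[-1,1]$. They do so with probability at most $4e^{-1/(6\ell\nu^2)}=O(2^{-20\ell})$. Up to an error of this order, we may ignore the cutoff.

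\step{Step 4: The value.} Only the actions at times $1$ and $3$ matter, and the best action at time $3$ earns $\mu G_+$. So $Q^*(0,s_x,0)$ is the maximum of $\mu\,\E G_+$ over the action at time $1$. That action is chosen before any noise is seen. Given it, round $y/\mu$ at time $2$ to a nearest integer vector. Its digits form an assignment $(x,x')$.

If some reading falls where an alarm equals one, then $f\ge\mu$ and $G<0$. Otherwise a definite check is selected, and $\mu$ times an integer is subtracted from each of its three coordinates of $y$. Then $G>0$ forces these integers to equal the rounded registers. So the check must agree with $(x,x')$, and $3\ell-3$ random bits must take prescribed values. Since $G\le\mu^2/16$,
\[
\E G_+\le\frac{\mu^2}{16}\cdot\frac{\operatorname{sat}(x,x')}B\cdot2^{3-3\ell}\,\big(1+O(\ell\kappa)\big).
\]
Conversely, the controller can write any $x'$ exactly. Then $G=\mu^2/16$ whenever the check and the bits agree with $(x,x')$ and all alarms vanish. This gives the matching lower bound, with the factor $1-O(\ell\kappa)$. Since $B\ell\kappa\to0$,
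\[
Q^*(0,s_x,0)=\frac{2^{-9\ell-1}}B\Big(\max_{x'}\operatorname{sat}(x,x')+o(1)\Big),
\]
uniformly in $x$.

\step{Step 5: From networks to circuits.} For large $\ell$, an approximation of $Q^*(0,s_x,0)$ within $\eps=2^{-10\ell}$ therefore decides whether $\varphi(x,\cdot)$ is satisfiable. A network of size $S$ and bit length $b$ can be evaluated exactly at $(0,s_x,0)$ with rational numbers of $O(S(b+\log S)+\ell)$ bits. This gives a Boolean circuit with at most $(Sbd\ell)^C$ gates, where $C$ is absolute. Hence $(Sbd\ell)^C\ge2^{c_0d(\ell-1)}$. For large $\ell$ it follows that $Sb\ge\eps^{-c_0d/(20C)}$. Since $n\le4d$, the theorem holds with $c=c_0/(80C)$. \qed

\end{document}
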